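# On the cost of improving quantitative second-order optimality conditions for elliptic optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For control-constrained semilinear elliptic tracking problems without a Tikhonov term, Fuica and Jork obtained an explicit sufficient condition for coercivity of the second variation. It can be written as $K<1$, where $K$ is a dimensionless number attached to the stationary point. We determine the cost of passing this threshold, for the Laplace operator on the unit ball of $\mathbb R^n$, $n\in\{2,3\}$, and Lipschitz coefficients of size at most $S$. For $K\le K_0$ we give a sufficient condition that can be checked in time $S^{O(1+K_0^{n/2})}$. It is satisfied whenever coercivity holds with margin $1/S$, both in the constant and in the location of the active sets. Under the exponential time hypothesis, the order $K_0^{n/2}$ of the exponent cannot be lowered, even if one only has to distinguish such points from points that are not local minimizers. The underlying construction is unconditional. It also shows that the stability theorem of Fuica and Jork does not extend to the classical second-order condition.

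## 1. Introduction

Much of the stability and error analysis of nonconvex control problems starts from coercivity of the second variation on a cone of critical directions [2, 3]. This hypothesis is usually assumed rather than checked. For problems with a Tikhonov term, Rösch and Wachsmuth [13] developed a numerical verification. For problems without one, Fuica and Jork [6] recently derived coercivity from explicit inequalities between a few numbers. We study how far conditions of this kind can be improved.

Let $\Omega$ be the unit ball of $\mathbb R^n$, $n\in\{2,3\}$, and let $\mathcal U=\{u\in L^2(\Omega):\alpha\le u\le\beta\}$ with $\alpha<\beta$. We consider

$$
\min_{u\in\mathcal U}J(u):=\frac12\int_\Omega(y_u-y_d)^2\,dx,\qquad -\Delta y_u+f(\cdot,y_u)=u,\quad y_u\in H_0^1(\Omega). \tag{1.1}
$$

Let $\bar u$ be stationary, with state $\bar y$ and adjoint state $\bar p$, and let $z_h$ be the linearized state in direction $h$. The classical sufficient condition asks for $\tau,\kappa>0$ such that

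$$
J''(\bar u)[h,h]=\int_\Omega c\,z_h^2\,dx\ge\kappa\|z_h\|^2\quad\forall h\in C_{\bar u}^\tau,\qquad c:=1-\bar pf_{yy}(\cdot,\bar y). \tag{1.2}
$$

Here $\|\cdot\|$ is the norm of $L^2(\Omega)$, and $C^\tau_{\bar u}$ consists of the tangent directions that vanish on $[|\bar p|>\tau]$.

Let $\lambda_1<\lambda_2\le\dots$ be the Dirichlet eigenvalues of $-\Delta$, and put

$$
m:=\|f_{yy}(\cdot,\bar y)\|_\infty,\quad M:=\|c^-\|_\infty,\quad \Lambda:=m\|\nabla\bar p\|_\infty,\qquad K:=\frac{27M\Lambda^2}{4\lambda_1}.
$$

By [6, Theorem 4.1], condition (1.2) holds if

$$
(1-mk)(k-\tau)^2>\lambda_1^{-1}\|\nabla\bar p\|_\infty^2M\quad\text{for some }0<\tau<k<1/m.
$$

(The quantity $M(k)$ of [6] equals $M$, since $c>0$ on $[|\bar p|<1/m]$.) The supremum of the left-hand side is $4/(27m^2)$, so this criterion says exactly that $K<1$. A second criterion [6, (1.9)] is available when $\nabla\bar p$ does not vanish on a band of level sets. Neither proof uses the sign conditions in the tangent cone, which leaves room for improvement. We therefore ask:

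*If the inequality $K<1$ fails by a factor $K_0$, what does it cost to check a sufficient condition that misses only borderline cases?*

For data of size $S$ and margins $1/S$, as defined in Section 2, and for large $K_0$, the answer is

$$
S^{\Theta(K_0^{n/2})}.
$$

The lower bound assumes the exponential time hypothesis (ETH). Our results are the following.

1. The second variation has $O(1+K^{n/2})$ independent negative directions supported near $[\bar p=0]$, and this order is attained (Theorem 3.1 and Corollary 5.5).
2. For $K\le K_0$ there is a test with running time $S^{O(1+K_0^{n/2})}$ that accepts only points satisfying (1.2). It accepts every point at which coercivity holds with constant $1/S$ on a cone that allows the active sets to move by $1/S$ (Theorem 4.2).
3. Under ETH the order of this exponent is optimal, even under the gradient assumption of [6] (Theorem 6.2). In particular, under ETH, no sufficient condition for local optimality that can be checked in time polynomial in $S$ covers all points satisfying (1.2) with $\tau=\kappa=1/S$.
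4. The stability result [6, Theorem 7.1] becomes false if its quantitative hypothesis is replaced by (1.2) (Theorem 7.1).

In the hard instances, $\bar p$, $c$ and $f_{yy}$ are bounded by constants depending only on $n$. However, $f$ depends on $x$, the coefficient $f_y$ is large on thin shells, and $\bar p$ vanishes on a set of positive measure. All of this is allowed in [6], and $K$ does not involve $f_y$. We make no claim about the subclass with uniformly bounded $f_y$, or about the best constant in the exponent.

The closest earlier complexity results that we use as models are finite-dimensional. Murty and Kabadi [11] proved that checking local optimality in quadratic programming is co-NP-hard. Vavasis [15] approximated quadratic programs with few negative eigenvalues by searching a grid in the negative eigenspace; see also [5]. Section 4 uses his idea. Knauer, König and Werner [9] proved parameterized hardness of norm maximization by encoding discrete choices as points on circles, and Lemma 6.1 uses this device. Related ETH bounds for copositivity are given in [1].

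These lower bounds do not transfer directly to (1.2). Its cone has only pointwise sign constraints, and its form is a scalar weight applied to solutions of an elliptic equation. Our task is to fit about $K^{n/2}$ mutually interacting variables and arbitrarily many constraints into this structure while $K$ stays fixed. We use weakly coupled cells, in the spirit of Colin de Verdière's construction of Laplacians with prescribed eigenvalues [4].

Section 2 fixes the setting. Sections 3 and 4 prove the upper bounds. Section 5 contains the construction, and Sections 6 and 7 apply it. A combinatorial reduction is proved in the appendix.

## 2. Standing assumptions and preliminaries

**Assumption 2.1.** We have $y_d\in L^r(\Omega)$ for some $r>n$. The function $f$ is Carathéodory and $C^2$ in $y$, with $f(\cdot,0)\in L^\infty(\Omega)$ and $f_y\ge0$. For $y$ in bounded sets, and uniformly in $x$, the functions $f_y$ and $f_{yy}$ are bounded and $f_{yy}$ is uniformly continuous in $y$.

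This is [6, Assumption 2.1] for our domain and operator. Put $a:=f_y(\cdot,\bar y)$ and $\mathcal L:=-\Delta+a$, with Dirichlet conditions. By [6, Section 2], $J$ is of class $C^2$ and

$$
z_h=\mathcal L^{-1}h,\qquad \bar p=\mathcal L^{-1}(\bar y-y_d)\in C^1(\overline\Omega),\qquad J'(\bar u)h=\int_\Omega\bar ph\,dx.
$$

Stationarity means that $\bar u=\alpha$ on $[\bar p>0]$ and $\bar u=\beta$ on $[\bar p<0]$. We write

$$
V^\tau:=\{h\in L^2(\Omega):h=0\text{ on }[|\bar p|>\tau]\},
$$

$$
C^\tau_{\bar u}:=\{h\in V^\tau:h\ge0\text{ on }[\bar u=\alpha],\ h\le0\text{ on }[\bar u=\beta]\}.
$$

A computation locates the active sets only approximately. The following cone takes this into account.

**Definition 2.2.** Let $Z:=\{x\in\overline\Omega:\bar p(x)=0\}$, $Z^+:=Z\cap\operatorname{supp}(\beta-\bar u)$ and $Z^-:=Z\cap\operatorname{supp}(\bar u-\alpha)$, where supports are essential supports. Let $Z^\pm_\varepsilon$ be the closed $\varepsilon$-neighborhoods of $Z^\pm$ in $\Omega$. We set

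$$
D^\varepsilon_{\bar u}:=\{h\in L^2(\Omega):h^+=0\text{ outside }Z^+_\varepsilon,\ h^-=0\text{ outside }Z^-_\varepsilon\}.
$$

By compactness, for each $\varepsilon>0$ we have $C^\tau_{\bar u}\subset D^\varepsilon_{\bar u}$ for small $\tau$. Moreover, $D^\varepsilon_{\bar u}\subset V^\tau$ if $\varepsilon\|\nabla\bar p\|_\infty\le\tau$. Thus coercivity on some $D^\varepsilon_{\bar u}$ implies (1.2). It is in turn implied by either criterion of [6], since their proofs give coercivity on $V^\tau$.

**Definition 2.3.** Let $S\ge2$ be an integer. A stationary point has *size at most $S$* if

$$
\|a\|_{W^{1,\infty}(\Omega)}\le S,\qquad\|c\|_{W^{1,\infty}(\Omega)}\le S,\qquad\Lambda\le S.
$$

A *test* is a deterministic algorithm that receives $S$ and accepts or rejects such a point. It may request the values of $a$, $c$, $\bar p$, $\nabla\bar p$ and $\min\{1,\operatorname{dist}(\cdot,Z^\pm)\}$ at a rational point with error $2^{-j}$, at a cost of $j$ steps plus the length of the request. A test is *sound* if it accepts only points satisfying (1.2). It is *complete* if it accepts whenever

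$$
J''(\bar u)[h,h]\ge S^{-1}\|z_h\|^2\quad\forall h\in D^{1/S}_{\bar u}. \tag{2.1}
$$

The form of access is not essential for the lower bound. The hard instances are given by explicit formulas, which may be handed to the test.

**Assumption 2.4 (ETH).** There is $s_0>0$ such that no algorithm decides in time $O(2^{s_0\nu})$ the satisfiability of CNF formulas with $\nu$ literal occurrences, at most three per clause and at most three per variable.

This follows from the usual form of ETH by the sparsification lemma [8] and the splitting of variables in [14]. It is used only in Theorem 6.2.

## 3. A bound for the number of negative directions

If $\Lambda=0$, then $c\equiv1$. We therefore assume $\Lambda>0$ and fix $\tau:=1/(3m)$ and $k:=2/(3m)$. Let

$$
\zeta:=\min\Big\{1,\frac{(|\bar p|-\tau)^+}{k-\tau}\Big\},\qquad \mathcal Q_\kappa(h):=\int_\Omega(c-\kappa)z_h^2\,dx.
$$

For $h\in V^\tau$ and $z=z_h$ we test $\mathcal Lz=h$ with $\zeta^2z$, as in the proof of [6, Theorem 4.1]. This gives

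$$
\int_\Omega|\nabla(\zeta z)|^2+a(\zeta z)^2\,dx=\int_\Omega z^2|\nabla\zeta|^2\,dx\le9\Lambda^2\|z\|^2_{L^2([|\bar p|<k])}. \tag{3.1}
$$

**Theorem 3.1.** *Let $0\le\kappa\le\min\{1/6,\Lambda^{-2}\}$. Then $\mathcal Q_\kappa$ is nonnegative on a subspace of $V^\tau$ of codimension at most $C(1+K^{n/2})$, where $C$ depends only on $n$.*

*Proof.* We have $c-\kappa\ge1/6$ on $[|\bar p|<k]$. Elsewhere $\zeta=1$ and $c-\kappa\ge-M-\kappa$. By (3.1),

$$
\mathcal Q_\kappa(h)\ge\frac{1}{54\Lambda^2}\|\nabla(\zeta z)\|^2-(M+\kappa)\|\zeta z\|^2.
$$

Since $54\Lambda^2(M+\kappa)\le8\lambda_1K+54$, this is nonnegative if $\zeta z$ is orthogonal to the eigenfunctions with $\lambda_j<8\lambda_1K+54$. By Weyl's law their number is at most $C(1+K^{n/2})$. ∎

## 4. A complete sufficient condition for coercivity

In this section $C$ depends only on $n$. We set

$$
\varepsilon:=\frac1{18S},\qquad\kappa:=\frac1{6S^2},\qquad\sigma:=\sigma_0S^{-6},
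$$

where $\sigma_0>0$ is a small rational constant.

Consider the cubes contained in $\Omega$ of a grid with mesh $\sigma^3$. For each cube, compute the distance from its center to $Z^\pm$, truncated at $1$, with error at most $\varepsilon/2$. Allow the sign $\pm$ on the cube if the result is at most $5\varepsilon$. Let $\mathcal P$ be the cone of functions that vanish outside these cubes and on each cube equal zero or a constant of an allowed sign. The sign $\pm$ is allowed on every cube that meets $Z^\pm_{4\varepsilon}$, and

$$
\mathcal P\subset D^{6\varepsilon}_{\bar u}\subset V^\tau\cap D^{1/S}_{\bar u}. \tag{4.1}
$$

**Lemma 4.1.** *For every $h\in D^\varepsilon_{\bar u}$ with $\|z_h\|=1$ there is $\tilde h\in\mathcal P$ with $\|\tilde h\|_\infty\le\sigma^{-7}$ and $\mathcal Q_\kappa(\tilde h)\le\mathcal Q_\kappa(h)+CS^4\sigma$.*

*Proof.* Let $\mathcal R:=(I+\sigma^2\mathcal L)^{-1}$. This operator is self-adjoint and preserves positivity. By the maximum principle it is dominated by $(I-\sigma^2\Delta)^{-1}$ on $\mathbb R^n$. The latter is convolution with a probability density whose $j$th absolute moment is $C_j\sigma^j$. Hence, for sets $G,G'$ at distance $\rho$,

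$$
\|1_G\mathcal R1_{G'}\|_{L^2\to L^2}\le C(\sigma/\rho)^3. \tag{4.2}
$$

Put $z:=z_h$ and $g:=\mathcal Rh=\sigma^{-2}(z-\mathcal Rz)$. Then $z_g=\mathcal Rz$ and $\|g\|\le\sigma^{-2}$.

We first compare the values of $\mathcal Q_\kappa$. Since $(\mathcal Rz)^2\le\mathcal R(z^2)$ and $c$ is $S$-Lipschitz,

$$
\int_\Omega(c-\kappa)^+(\mathcal Rz)^2\le\int_\Omega\mathcal R\big((c-\kappa)^+\big)z^2\le\int_\Omega(c-\kappa)^+z^2+CS\sigma.
$$

On $G:=[c<\kappa]$ we have $m|\bar p|>5/6$, so $G$ has distance at least $1/(6S)$ from $[\zeta<1]$. By the spectral theorem, (3.1) and (4.2),

$$
\|z-\mathcal Rz\|_{L^2(G)}\le\sigma\|\mathcal L^{1/2}(\zeta z)\|+\|\mathcal R((1-\zeta)z)\|_{L^2(G)}\le CS\sigma.
$$

Therefore $\mathcal Q_\kappa(g)\le\mathcal Q_\kappa(h)+CS^2\sigma$.

Next we examine the sign of $g$. Take a smooth cutoff $0\le\chi\le1$ that equals $1$ on $Z^-_\varepsilon$, vanishes outside $Z^-_{2\varepsilon}$, and satisfies $|\nabla^j\chi|\le CS^j$ for $j=1,2$. Let $\phi\ge0$ vanish on $Z^-_{4\varepsilon}$, with $\|\phi\|=1$, and put $w:=\mathcal R\phi\ge0$. Since $(1-\chi)h\ge0$,

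$$
\int_\Omega g\phi=\int_\Omega hw\ge\int_\Omega\chi hw=\int_\Omega z\,(\chi\mathcal Lw-2\nabla\chi\cdot\nabla w-w\Delta\chi).
$$

On $Z^-_{3\varepsilon}$ we have $\mathcal Lw=-\sigma^{-2}w$, and by (4.2) the $L^2$ norm of $w$ there is at most $C(S\sigma)^3$. Caccioppoli's inequality bounds the norm of $\nabla w$ on $Z^-_{2\varepsilon}$ by $CS(S\sigma)^3$. The last integral is thus at least $-CS^3\sigma$. So $g^-$ has norm at most $CS^3\sigma$ outside $Z^-_{4\varepsilon}$. The same holds for $g^+$ outside $Z^+_{4\varepsilon}$.

Delete these two parts of $g$, average over each cube, and set the result to zero outside the cubes. We obtain $\tilde h\in\mathcal P$ with $\|\tilde h\|_\infty\le\sigma^{-2-3n/2}$. Poincaré's inequality, on the cubes and near $\partial\Omega$, gives

$$
\|\tilde h-g\|_{H^{-1}(\Omega)}\le CS^3\sigma+C\sigma^3\|g\|\le CS^3\sigma.
$$

This changes $\mathcal Q_\kappa$ by at most $CS^4\sigma$. ∎

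**Theorem 4.2.** *For every $K_0\ge0$ there is a sound and complete test for the stationary points with $K\le K_0$ whose running time is $O(S^{C(1+K_0^{n/2})})$.*

*Proof.* Choose $\sigma_0$ so that the error in Lemma 4.1 is at most $\kappa/4$. The test computes

$$
\mu:=\min\{\mathcal Q_\kappa(h):h\in\mathcal P,\ \|h\|_\infty\le\sigma^{-7}\}
$$

with error at most $\kappa/8$, and accepts if the result is at least $-\kappa/8$. If $\Lambda=0$, then $\mu=0$ and the test correctly accepts.

Let $\Lambda>0$. Under (2.1) we have $\mu=0$ by (4.1), so the test is complete. If it accepts, then $\mu\ge-\kappa/4$. Lemma 4.1 then gives $J''(\bar u)[h,h]\ge\frac\kappa2\|z_h\|^2$ on $D^\varepsilon_{\bar u}$, so the test is sound.

It remains to compute $\mu$. It is the minimum of a quadratic form $x^\top\mathsf Hx$ over a box whose dimension and diameter are at most $S^C$. By Theorem 3.1 and (4.1), $\mathsf H$ has at most $d\le C(1+K_0^{n/2})$ negative eigenvalues. For any prescribed accuracy $S^{-C}$, linear finite elements and approximate diagonalization yield in polynomial time rational matrices $\mathsf G,\mathsf V$ such that $\mathsf G^\top\mathsf G-\mathsf V^\top\mathsf V$ approximates $\mathsf H$ and $\mathsf V$ has at most $d$ rows.

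Following [15], write $-|\mathsf Vx|^2=\min_v(|v|^2-2v\cdot\mathsf Vx)$. It suffices to let $v$ range over a grid with $S^{Cd}$ points. For each $v$ a convex quadratic program remains, and this can be solved in polynomial time [10]. ∎

## 5. Realization of quadratic forms

Fix an integer $N\ge1$. From now on $C_*$ denotes constants that depend only on $n$, while $C$ may also depend on $N$.

We build $N$ cells, each carrying $n+1$ directions on which the second variation almost vanishes. Absorbing shells let a small fraction of each linearized state escape into the region between the cells. The curvature in that region then prescribes all interactions between the cells.

### 5.1. A radial curvature profile

Use polar coordinates $(r,\theta)$ in a ball $B$ of radius $2\ell$. Let $\Pi$ be the projection that removes, on each sphere $[r=\text{const}]$, the spherical harmonics of degrees $0$ and $1$. For $0<\delta\le\ell/8$ put

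$$
W:=[|r-\ell|\le2\delta],\qquad e_B(z)^2:=\|z\|^2_{L^2(W)}+\|\Pi z\|^2_{L^2(B\setminus W)}.
$$

Given a profile $\varphi$, define

$$
c_B:=\begin{cases}\varphi(r/(\ell-2\delta)),&r<\ell-2\delta,\\ 1,&\text{on }W,\\ \varphi(r/(\ell+2\delta)),&r>\ell+2\delta.\end{cases}
$$

**Lemma 5.1.** *There is $\varphi\in C^1_c((2/3,3/2))$, depending only on $n$ and equal to $1$ near $1$, with the following property. Every $z\in H^1(B)$ that is harmonic in $B\setminus W$ satisfies*

$$
0\le\int_Bc_Bz^2\,dx\le C_*e_B(z)^2.
$$

*If moreover $z\in H^1_0(B)$, then $\int_Bc_Bz^2\,dx\ge e_B(z)^2/C_*$.*

*Proof.* Let $P(\lambda):=\lambda^2(\lambda^2-(n-2)^2)(\lambda^2-n^2)$. Let $\chi_0$ solve $P(\partial_t)\chi_0=e^{2t}$ with vanishing Cauchy data at $t=0$, so that $\chi_0(t)=t^6/720+O(t^7)$. Multiply $\chi_0$ by a piecewise polynomial $C^7$ cutoff that equals $1$ near $0$ and has small support. This gives a function $\chi\ge0$, and we define

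$$
\varphi(e^t):=e^{-2t}P(\partial_t)\chi(t).
$$

Treat the two components of $B\setminus W$ separately, and scale so that the sphere bordering $W$ has radius $1$. Different spherical harmonics do not interact. For degree $l$, the radial factor of $z$ is $\varrho=b_1r^l+b_2r^{2-n-l}$. With $r=e^t$ and $\lambda=2l+n-2$, integration by parts gives

$$
\int_{\pm(r-1)>0}\varphi\varrho^2r^{n-1}\,dr=P(\lambda)\int_{\pm t>0}\chi(t)\big(b_1^2e^{\lambda t}+b_2^2e^{-\lambda t}\big)\,dt. \tag{5.1}
$$

There are no boundary terms, since $\chi$ vanishes to sixth order at $0$. The mixed term disappears because $P(0)=0$. If $n=2$ and $l=0$, then $\varrho=b_1+b_2t$ instead, and the integral is zero because $P(\partial_t)$ annihilates quadratic polynomials. So degrees $0$ and $1$ contribute nothing, and higher degrees contribute nonnegative amounts. This proves the first assertion.

For $l\ge2$ the numbers

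$$
\lambda P(\lambda)\int_{\pm t>0}\chi e^{-\lambda|t|}\,dt=\lambda\int_{\pm t>0}\varphi(e^t)e^{2t-\lambda|t|}\,dt
$$

are positive and tend to $1$ as $l\to\infty$. Hence they are bounded below by $1/C_*$. On the inner component $b_2=0$, and $\int\varrho^2r^{n-1}dr=b_1^2/(\lambda+2)$. On the outer component the boundary condition gives $|\varrho|\le|b_2|r^{2-n-l}$, so $\int\varrho^2r^{n-1}dr\le b_2^2/(\lambda-2)$. Since $\lambda\ge4$, the second assertion follows from (5.1). ∎

### 5.2. Geometry of the cells

Choose balls $B_1,\dots,B_N$ of radius $2\ell$, with $\ell\ge N^{-1/n}/C_*$ and disjoint closures contained in $B(0,1/2)$. In coordinates in which $B_j$ is the unit ball, define

$$
u^j(x):=\big(1+|x|^{2-n},\ (1+|x|^{-n})x\big)\in\mathbb R^{n+1}.
$$

The components of $u^j$ are analytic and linearly independent. We can therefore choose, for each $j$, $n+1$ small *auxiliary balls* such that the values of $u^j$ at any $n+1$ points, one from each of these balls, are linearly independent. All balls are taken with rational centers and radii, and with disjoint closures in $B(0,1/2)$.

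Let $U$ be the connected open set obtained by removing all these closed balls from $B(0,1/2)$. Put $\Sigma:=\partial U$ and $O:=[1/2<|x|<1]$.

For $\mu=(j,i)$ with $0\le i\le n$, let $w_\mu$ be the harmonic function in $U$ with the following boundary values. On $\partial B_j$ it equals $1$ if $i=0$ and $\theta_i$ otherwise. On the rest of $\Sigma$ it vanishes.

**Lemma 5.2.** *If $\mathsf A$ is symmetric and $\sum_{\mu,\mu'}\mathsf A_{\mu\mu'}w_\mu w_{\mu'}=0$ on a nonempty open subset of $U$, then $\mathsf A=0$.*

*Proof.* By analyticity, $w^\top\mathsf Aw=0$ in $U$. Fix $j$ and use coordinates in which $B_j$ is the unit ball. We regard $u^j$ as a vector indexed by $\mu$ that vanishes outside the $j$th block.

A harmonic function that vanishes on a sphere extends across it by odd Kelvin reflection. Apply this to $w_{(j,0)}-1$, to $w_{(j,i)}-x_i$ and to the remaining $w_\mu$. Near $\partial B_j$ we obtain

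$$
-|x|^{2-n}w(x/|x|^2)=w(x)-u^j(x).
$$

The extended functions still satisfy the quadratic relation, so $w-u^j$ satisfies it as well. Let $v$ be the $j$th block of $\mathsf Aw$, and let $\mathsf A_{jj}$ be the $j$th diagonal block of $\mathsf A$. By analyticity,

$$
2u^j\cdot v=(u^j)^\top\mathsf A_{jj}u^j\quad\text{in }U. \tag{5.2}
$$

On $\partial B_j$ the original relation says that the form $\mathsf A_{jj}$ vanishes at all vectors $(1,\theta)$. Hence $\mathsf A_{jj}=t\operatorname{diag}(1,-1,\dots,-1)$ for some $t$. On the outer boundary of $U$ we have $v=0$, while the right-hand side of (5.2) equals

$$
t\big((1+r^{2-n})^2-(r+r^{1-n})^2\big)
$$

with $r>1$. The bracket is negative, so $t=0$. Thus $u^j\cdot v=0$ in $U$.

Let $\iota$ be the inversion in one of the auxiliary spheres belonging to $j$. Since $v$ vanishes on this sphere, odd reflection gives $u^j(\iota x)\cdot v(x)=0$ near it, and hence in all of $U$. The point $\iota x$ lies in the auxiliary ball. The $n+1$ inversions therefore give $v=0$. The $w_\mu$ are linearly independent, so the $j$th block row of $\mathsf A$ vanishes. ∎

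Write $\xi\in\mathbb R^{(n+1)N}$ in blocks $\xi_j=(\xi_{j0},\xi_j')\in\mathbb R\times\mathbb R^n$, and put

$$
Y_{\xi_j}(\theta):=\xi_{j0}-\xi_j'\cdot\theta.
$$

Let $ds$ denote surface measure. Define $v_\xi$ to be zero outside the balls $B_j$. In $B_j$, let it be the $H_0^1(B_j)$ solution of $-\Delta v_\xi=Y_{\xi_j}\,ds|_{[r=\ell]}$. Its normal derivative on $\Sigma$, taken from outside $U$ and in the direction away from $U$, is

$$
g_\xi=2^{1-n}\xi_{j0}-2^{-n}\xi_j'\cdot\theta\ \text{ on }\partial B_j,\qquad g_\xi=0\ \text{ on the rest of }\Sigma.
$$

For smooth $g$ on $\Sigma$, let $Hg\in H^1_0(\Omega)$ be harmonic in $\Omega\setminus\Sigma$ and equal to $g$ on $\Sigma$.

Fix a piecewise polynomial Lipschitz function $\psi_0$ that is positive in an open cube compactly contained in $U$ and zero elsewhere. By Lemma 5.2 and duality, every quadratic form in $\xi$ equals $\int_U\psi_0\pi(Hg_\xi)^2dx$ for some polynomial $\pi$. Fix finitely many monomials on whose span this correspondence is bijective. Then there is a rational $\gamma_0>0$, depending only on $n$ and $N$, such that every quadratic form with $|Q(\xi)|\le|\xi|^2$ has a representation

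$$
\gamma_0Q(\xi)=\int_U\psi_0\pi_Q(Hg_\xi)^2\,dx,\qquad|\psi_0\pi_Q|\le\tfrac12. \tag{5.3}
$$

### 5.3. The control problem

Let $1/\varepsilon$ be an integer that is sufficiently large in terms of $N$, and put

$$
\eta:=\varepsilon^9,\qquad\delta:=\eta^4.
$$

Let $Q$ be a quadratic form with $|Q(\xi)|\le|\xi|^2$. For each $j$, let $F_j\subset\mathbb S^{n-1}\cap[\theta_2\ge1/2]$ be a finite, possibly empty, union of closed caps of positive radius with mutual distances at least $\varepsilon$. The cone to be realized is

$$
\mathcal C:=\{\xi:Y_{\xi_j}\ge0\text{ on }\mathbb S^{n-1}\setminus F_j\text{ for all }j\}.
$$

*The curvature.* We set $c:=c_{B_j}$ in $B_j$, $c:=0$ in the auxiliary balls, and $c:=\min\{1,(10|x|-8)^+\}$ in $O$. In $U$ we set $c:=\psi_0\tilde\pi$, where $\tilde\pi$ has rational coefficients within $\eta$ of those of $\pi_Q$.

*The adjoint state.* Let $\vartheta(t)$ equal $0$ for $t\le0$, $3t^2-2t^3$ on $[0,1]$, and $1$ for $t\ge1$. With $r_j$ the distance to the center of $B_j$, put

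$$
\bar p:=\vartheta(2-2|x|)\prod_{j=1}^N\vartheta\Big(\frac{2(|r_j-\ell|-\delta)}{\ell}\Big)\in W^{2,\infty}(\Omega)\cap H^1_0(\Omega).
$$

Its zero set consists of $\partial\Omega$ and the walls $[|r_j-\ell|\le\delta]$.

*The control.* Let $\bar u:=(\alpha+\beta)/2$ on the part of the $j$th wall where $\theta\in F_j$, and $\bar u:=\alpha$ elsewhere.

*The absorption.* Let $\omega_0(t):=(2-|4t-2|)^+$, which has integral $1$. Put

$$
a_1:=\frac1{\eta\delta}\,\omega_0\Big(\frac{\operatorname{dist}(\cdot,\Sigma)}\delta\Big)1_U,\qquad a:=a_1+\eta^4.
$$

*The data.* Since $\varphi=1$ near $1$, we have $\bar p\ge1/C_*$ on $[c\ne1]$. Let $b:=(1-c)/\bar p$ on this set and $b:=0$ elsewhere. Then $1\le\|b\|_\infty\le C_*$. With $\mu_0:=\eta^4/\|b\|_\infty$, define

$$
f(x,y):=\bar u(x)+a(x)y+b(x)\mu_0^2\big(1-\cos(y/\mu_0)\big),\qquad y_d:=\Delta\bar p-a\bar p.
$$

Assumption 2.1 holds. The state of $\bar u$ is $\bar y=0$, and its adjoint state is $\bar p$. Hence $\bar u$ is stationary, with $f_y(\cdot,\bar y)=a$ and $1-\bar pf_{yy}(\cdot,\bar y)=c$.

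We now expand the second variation. Let $W_j:=[|r_j-\ell|\le2\delta]$, and let $h\in L^2(\Omega)$ be supported in $\bigcup_jW_j\cup[|x|\ge1-\delta]$. Let $z^0\in H^1_0(\Omega\setminus\Sigma)$ solve $-\Delta z^0=h$ in $\Omega\setminus\Sigma$. It vanishes in $U$ and in the auxiliary balls. Define $g$ on $\Sigma$ by $-\Delta z^0=h-g\,ds$ in $\Omega$, and put

$$
e(z)^2:=\|z\|^2_{L^2(O)}+\sum_je_{B_j}(z)^2.
$$

**Lemma 5.3.** *If $\|z^0\|=1$ and $E:=e(z^0)$, then $\|z_h\|\le2$, $\|g\|_{C^4(\Sigma)}\le C$, and*

$$
\Big|J''(\bar u)[h,h]-I^2-\eta^2\int_Uc\,(Hg)^2\,dx\Big|\le C\eta^3
$$

*for a number $I\ge0$ with $E/C-C\eta^2\le I\le C(E+\eta^2)$.*

*Proof.* The function $z^0$ is harmonic in a fixed one-sided neighborhood of $\Sigma$ and vanishes on $\Sigma$. Boundary regularity bounds $\|g\|_{C^4}$ by a multiple of its $L^2$ norm there.

Let $\mathcal L_1:=-\Delta+a_1$. Its inverse is bounded from $H^{-1}$ to $H^1_0$ uniformly in $\eta$. Put $z:=\mathcal L_1^{-1}h$. Since $a_1z^0=0$, we have $z-z^0=\mathcal L_1^{-1}(g\,ds)$.

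For any smooth $\phi$ on $\Sigma$, write $-\Delta H\phi=\phi^\sharp ds$. Schauder estimates give $\|\phi^\sharp\|_{C^i}\le C\|\phi\|_{C^{i+2}}$. The traces of $\psi\in H^1_0(\Omega)$ on $\Sigma$ and on a parallel surface at distance at most $\delta$ differ in $L^2$ by at most $C\delta^{1/2}\|\nabla\psi\|$. Consequently,

$$
\|\eta a_1H\phi-\phi\,ds\|_{H^{-1}}\le C\eta^2\|\phi\|_{C^2}.
$$

Since $\mathcal L_1(\eta H\phi)=\eta\phi^\sharp ds+\eta a_1H\phi$, it follows that

$$
\|\mathcal L_1^{-1}(\phi\,ds)-\eta H\phi+\eta\mathcal L_1^{-1}(\phi^\sharp ds)\|\le C\eta^2\|\phi\|_{C^2}. \tag{5.4}
$$

In particular, $\|\mathcal L_1^{-1}(\phi\,ds)\|\le C\eta\|\phi\|_{C^2}$. Apply this bound to $g^\sharp$ and use (5.4) with $\phi=g$. We obtain

$$
\|z-z^0-\eta Hg\|\le C\eta^2. \tag{5.5}
$$

Moreover, $z_h-z=-\eta^4\mathcal L^{-1}z$. This proves $\|z_h\|\le2$ and the expansion with $I:=|z|_c$, where $|z|_c^2:=\int_{\Omega\setminus U}cz^2dx$.

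By Lemma 5.1, $|\cdot|_c$ is a seminorm on the $H^1$ functions that are harmonic in every $B_j\setminus W_j$, and $|\cdot|_c\le Ce(\cdot)$. The Caccioppoli and Poincaré inequalities give $\|z^0\|_{L^2(O)}\le C\|z^0\|_{L^2([|x|>9/10])}$. Together with Lemma 5.1 this yields $|z^0|_c\ge E/C$.

On $\partial B_j$, the function $\Pi g$ is the normal derivative of $\Pi z^0$, so it is bounded by $CE$. On $\partial B(0,1/2)$ we have $|g|\le C\|z^0\|_{L^2(O)}\le CE$. Also $\|Hg\|_{L^2(W_j)}\le C\delta^{1/2}$. Hence $e(Hg)\le C(E+\eta^2)$. The bounds for $I$ now follow from (5.5) and the triangle inequality. ∎

### 5.4. Main result of the section

**Theorem 5.4.** *For $\varepsilon$ sufficiently small in terms of $N$, and $S:=\varepsilon^{-90}$, the stationary point of Section 5.3 has the following properties.*

*(a) It has size at most $S$, and $K\le C_*N^{2/n}$. Moreover, $\|c\|_\infty+\|f_{yy}\|_\infty\le C_*$, $0\le\bar p\le1$, and $\nabla\bar p\ne0$ on $[0<\bar p<1]$. In particular, [6, Assumption 6.1] holds for all $0<\tau_1<\sigma_1<1$.*

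*(b) There is a linear map $\xi\mapsto h_\xi$ into the bounded functions supported in $[\bar p=0]$ such that $J''(\bar u)[h_\xi,h_\xi]<0$ whenever $\xi\ne0$ and $Q(\xi)\le-\varepsilon|\xi|^2$. If $\xi\in\mathcal C$, then $\bar u+th_\xi\in\mathcal U$ for small $t>0$.*

*(c) If $Q(\xi)\ge\varepsilon|\xi|^2$ on $\mathcal C$, then $J''(\bar u)[h,h]\ge S^{-1}\|z_h\|^2$ on $D^{1/S}_{\bar u}\cup C^{1/S}_{\bar u}$.*

*Proof.* (a) We have $S=\eta^{-10}$, $\|a\|_{W^{1,\infty}}\le C\eta^{-9}$ and $\|c\|_{W^{1,\infty}}\le C$. At each point at most one factor of $\bar p$ differs from $1$. Thus $\|\nabla\bar p\|_\infty\le3/\ell$, and $\nabla\bar p\neq0$ on $[0<\bar p<1]$. Since $m,M\le C_*$, the bound for $K$ follows.

(b) Define $h_\xi:=(2\delta)^{-1}(\ell/r_j)^{n-1}Y_{\xi_j}(\theta)$ on the $j$th wall, and $h_\xi:=0$ elsewhere. The statement about feasibility follows from the definitions of $\bar u$ and $\mathcal C$.

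The trace estimate used in Lemma 5.3 gives $\|z^0-v_\xi\|\le C\eta^2|\xi|$. Since $\Pi v_\xi=0$, it follows that $e(z^0)\le C\eta^2|\xi|$. Boundary regularity gives $\|g-g_\xi\|_\infty\le C\eta^2|\xi|$. By Lemma 5.3 and (5.3),

$$
\big|J''(\bar u)[h_\xi,h_\xi]-\gamma_0\eta^2Q(\xi)\big|\le C\eta^3|\xi|^2.
$$

This proves (b).

(c) At distance more than $\delta$ from $Z$ we have $\bar p\ge\vartheta(2\delta)>1/S$. Hence both cones lie in $D^\delta_{\bar u}$. Take $h\in D^\delta_{\bar u}$ with $\|z^0\|=1$. It suffices to show that $J''(\bar u)[h,h]\ge4\eta^3$.

If $E>\eta^{1/2}$, Lemma 5.3 gives $J''(\bar u)[h,h]\ge\eta/C-C\eta^2$, which is enough. So let $E\le\eta^{1/2}$.

*Step 1: reduction to finitely many parameters.* On each component of $B_j\setminus W_j$, the function $z^0-\Pi z^0$ is harmonic and contains only degrees $0$ and $1$. Continue both pieces up to $[r_j=\ell]$, and extend by zero outside the balls $B_j$. The result $\hat z$ belongs to a fixed space of dimension $2(n+1)N$, and

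$$
\|\hat z\|_\infty\le C,\qquad\|z^0-\hat z\|\le C\eta^{1/2}.
$$

Write the jumps of $-\partial_r\hat z$ and of $\hat z$ across $[r_j=\ell]$, outside minus inside, as $Y_{\xi_j}$ and $Y_{\tilde\xi_j}$. The map $\hat z\mapsto(\xi,\tilde\xi)$ is a linear isomorphism that does not depend on $\eta$, and it sends $v_\xi$ to $(\xi,0)$. For $\psi\in C^2_c(B_j)$, Green's formula gives

$$
\Big|\int_{B_j}h\psi\,dx-\int_{[r_j=\ell]}\big(Y_{\xi_j}\psi+Y_{\tilde\xi_j}\partial_r\psi\big)\,ds\Big|\le C\eta^{1/2}\|\Delta\psi\|. \tag{5.6}
$$

In $B_j$ the function $h$ is supported in $W_j$. It is nonnegative wherever $\theta$ has distance more than $C\delta$ from $F_j$. Fix a smooth radial cutoff $\chi\ge0$ that equals $1$ near $r=\ell$ and is supported in $[\ell/2<r<3\ell/2]$.

*Step 2: the jump of $\hat z$ is small.* Let $\phi(\theta)\ge0$ be smooth and supported in $[\theta_2<0]$. Both functions $\psi=(2\delta\pm(r-\ell))\chi\phi$ satisfy $\int h\psi\ge0$. So (5.6) gives $|\int Y_{\tilde\xi_j}\phi\,d\theta|\le C_\phi\eta^{1/2}$. Suitable $n+1$ fixed choices of $\phi$ determine an affine function on the sphere. Hence $|\tilde\xi|\le C\eta^{1/2}$, and therefore

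$$
\|z^0-v_\xi\|\le C\eta^{1/2},\qquad\|g-g_\xi\|_\infty\le C\eta^{1/2},\qquad1/C\le|\xi|\le C.
$$

*Step 3: $\xi$ is close to $\mathcal C$.* Put $\rho:=\eta^{1/8}=\varepsilon^{9/8}$, and let $\theta^0\notin F_j$. The caps are $\varepsilon$-separated, so $\theta^0$ lies within $2\rho$ of a point $\theta^1$ whose distance from $F_j$ is at least $2\rho$. Take a smooth probability density $\phi$ on the sphere, supported within $\rho$ of $\theta^1$, with $\|\phi\|_{H^2}\le C\rho^{-3}$. Then (5.6) with $\psi=\chi\phi$ gives

$$
Y_{\xi_j}(\theta^0)\ge-C\rho-C\eta^{1/2}\rho^{-3}\ge-C\rho.
$$

Adding $C\rho$ to each $\xi_{j0}$ therefore produces an element of $\mathcal C$. It follows that $Q(\xi)\ge\varepsilon/C-C\varepsilon^{9/8}$. By Lemma 5.3 and (5.3),

$$
J''(\bar u)[h,h]\ge\eta^2\big(\gamma_0Q(\xi)-C\eta^{1/2}\big)\ge4\eta^3
$$

for small $\varepsilon$. ∎

**Corollary 5.5.** *For every $K_0\ge C_*$ there is a stationary point with $K\le K_0$ whose second variation is negative definite on a space of functions supported in $[\bar p=0]$ of dimension at least $(K_0/C_*)^{n/2}$.*

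*Proof.* Apply Theorem 5.4 with $N=\lfloor(K_0/C_*)^{n/2}\rfloor$ and $Q(\xi)=-|\xi|^2$. ∎

## 6. Application to the verification of coercivity

A *list system* with parameters $(N,R)$ consists of nonempty sets $T_1,\dots,T_N\subset\mathbb Z\cap[-R,R]$ and an integer matrix $A$ with $N$ columns, at most $N$ rows, and entries in $[-R,R]$. It is *solvable* if $At=0$ for some $t\in T_1\times\dots\times T_N$.

**Lemma 6.1.** *Let the integer $R$ be sufficiently large in terms of $N$, and let $\varepsilon:=R^{-7}$. From a list system one can compute in time polynomial in $R$ a form $Q$ and sets $F_j$ as in Section 5.3 with the following property. If the system is solvable, then $Q(\xi)\le-\varepsilon|\xi|^2$ for some nonzero $\xi\in\mathcal C$. Otherwise $Q(\xi)\ge\varepsilon|\xi|^2$ on $\mathcal C$.*

*Proof.* Put $\omega:=(100NR^2)^{-2}$ and

$$
\mathbf e_t:=\Big(\frac t{2R},\sqrt{1-\frac{t^2}{4R^2}}\Big),\qquad F_j:=\bigcup_{t\in T_j}[\theta\cdot\mathbf e_t\ge1-\omega],
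$$

where a zero is appended to $\mathbf e_t$ if $n=3$. These caps lie in $[\theta_2\ge1/2]$ and have mutual distances at least $1/(4R)$. With $\xi_{j1}$ the first component of $\xi_j'$, define

$$
Q_0(\xi):=\sum_j\big(\xi_{j0}^2-(1-\omega)^2|\xi_j'|^2\big)+\sum_{i<j}(\xi_{i0}-\xi_{j0})^2+\big|A(\xi_{j1})_{j=1}^N\big|^2.
$$

Let $\xi\in\mathcal C$. Then $\xi_{j0}\ge|\xi_j'|$ unless $\xi_j'$ points into $F_j$. In that case, evaluating $Y_{\xi_j}$ at the nearest boundary point of the cap gives $\xi_{j0}\ge(1-\omega)|\xi_j'|$. So all terms of $Q_0$ are nonnegative on $\mathcal C$.

If $t$ solves the system, then $\xi_j:=(1-\omega,\mathbf e_{t_j})$ defines an element of $\mathcal C$ with $Q_0(\xi)=0$.

Conversely, let $\xi\in\mathcal C$ with $\max_j\xi_{j0}=1$, so that $|\xi|^2\le3N$. Suppose that $Q_0(\xi)<\omega$. Then $\xi_{j0}\ge1-\sqrt\omega$ for all $j$. If $|\xi_j'|\le\xi_{j0}$, the $j$th term of the first sum would be at least $(1-\sqrt\omega)^2(2\omega-\omega^2)\ge\omega$. Hence $|\xi_j'|>\xi_{j0}$. So $\xi_j'$ points into the cap of some $t_j\in T_j$, and $|\xi_j'-\mathbf e_{t_j}|\le3\sqrt\omega$. Each component of the integer vector $At$ then has absolute value at most $2R(1+3NR)\sqrt\omega<1$. Thus $At=0$.

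For an unsolvable system we therefore have $Q_0(\xi)\ge\omega|\xi|^2/(3N)$ on $\mathcal C$. Define

$$
Q(\xi):=\frac1{4N^2R^2}\Big(Q_0(\xi)-\frac{\omega}{6N}|\xi|^2\Big).
$$

Then $|Q(\xi)|\le|\xi|^2$, and both alternatives hold with the constant $\omega/(24N^3R^2)\ge R^{-7}$. ∎

**Theorem 6.2.** *Assume ETH. There are $\gamma,K_1>0$ such that, for every $K_0\ge K_1$, no test with running time $O(S^{\gamma K_0^{n/2}})$ has both of the following properties on the stationary points with $K\le K_0$.*

*(i) It accepts if $J''(\bar u)[h,h]\ge S^{-1}\|z_h\|^2$ on $D^{1/S}_{\bar u}\cup C^{1/S}_{\bar u}$.*

*(ii) It rejects if there is $h$ with $\bar u+h\in\mathcal U$, $J'(\bar u)h=0$ and $J''(\bar u)[h,h]<0$.*

*This remains true if the test only has to work at points with the properties of $c$, $f_{yy}$ and $\bar p$ listed in Theorem 5.4(a).*

A point as in (ii) violates (1.2) and is not a local minimizer, even in the sense of $L^\infty(\Omega)$. Every sound and complete test therefore satisfies (i) and (ii).

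*Proof.* Let $C_*$ be the constant of Theorem 5.4(a). Let $q$ be the largest power of two with $C_*(3q)^{2/n}\le K_0$, and put $N:=3q$. Then $K_0^{n/2}\le6C_*^{n/2}q$. Suppose that a test as described exists. We use it to decide satisfiability. The balls, the function $\psi_0$, the monomials and the number $\gamma_0$ of Section 5.2 are finitely many data depending only on $N$, and we build them into the algorithm.

Given a formula with $\nu$ occurrences, where $\nu$ is large, Lemma A.1 either finds it unsatisfiable or produces an equivalent list system with

$$
\log_2R=2\nu/q+O_q(\sqrt\nu).
$$

Lemma 6.1 and Theorem 5.4 turn this system into a stationary point with $K\le K_0$ and $S=R^{630}$. If the formula is unsatisfiable, the point is as in (i). If it is satisfiable, the point is as in (ii).

Apart from $\tilde\pi$, all data of this point are given by explicit piecewise elementary formulas. The same holds for the distances to $Z^\pm$, since these sets consist of $\partial\Omega$, the walls, and $O(NR)$ sectors of walls. To find $\tilde\pi$, we solve the fixed invertible linear system behind (5.3). Its matrix consists of integrals of the products $w_\mu w_{\mu'}$ against fixed weights. Finite elements on the fixed smooth domain $U$ approximate it to accuracy $\eta/C$ in time polynomial in $1/\eta$, with an exponent that depends only on $n$.

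Thus we can construct the instance, run the test and answer its requests in time $O_q(R^{C'(1+\gamma q)})$, where $C'$ depends only on $n$. This is

$$
2^{2C'(1/q+\gamma)\nu+O_q(\sqrt\nu)}.
$$

Choose $\gamma:=s_0/(8C')$, and choose $K_1$ so large that $1/q\le\gamma$. The running time is then $O(2^{s_0\nu})$, which contradicts Assumption 2.4. ∎

## 7. Instability of the classical second-order condition

By [6, Theorem 7.1], the quantitative condition [6, (1.9)] at $\bar u$ yields coercivity at stationary points of perturbed problems whose states and adjoint states are uniformly close to $\bar y$ and $\bar p$. Condition (1.2) cannot take its place. The mechanism is the one that separates the second-order condition from its strong form in nonlinear programming [12].

**Theorem 7.1.** *There is a problem (1.1) with a stationary point $\bar u$ that satisfies (1.2) and [6, Assumption 6.1] and has the following property. For all small $\rho>0$ there are a target $y_{d,\rho}$ and a stationary point $u_\rho$ of the corresponding problem that is not a local minimizer and violates (1.2). The adjoint state of $u_\rho$ equals $\bar p$. As $\rho\to0$, the controls, states and targets converge in $L^\infty(\Omega)$ to $\bar u$, $\bar y$ and $y_d$.*

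*Proof.* Apply Theorem 5.4 with $N=1$, $F_1=\varnothing$ and $Q(\xi)=\xi_0^2-|\xi'|^2/2$. On $\mathcal C=[\xi_0\ge|\xi'|]$ we have $Q(\xi)\ge|\xi|^2/4$. So $\bar u\equiv\alpha$ satisfies (1.2). Put

$$
u_\rho:=\alpha+\rho1_{[\bar p=0]},\qquad y_\rho:=y_{u_\rho},\qquad y_{d,\rho}:=y_\rho+\Delta\bar p-f_y(\cdot,y_\rho)\bar p.
$$

The adjoint state of $u_\rho$ is $\bar p$, so $u_\rho$ is stationary for the perturbed functional $J_\rho$. The stated convergences follow from the continuity of the control-to-state map.

Take $\xi=(0,\xi')$ with $\xi'\ne0$. For $0<\rho<\beta-\alpha$, the control $u_\rho+th_\xi$ is feasible for small $|t|$, and $J_\rho'(u_\rho)h_\xi=0$. Finally, by Theorem 5.4(b),

$$
J_\rho''(u_\rho)[h_\xi,h_\xi]\to J''(\bar u)[h_\xi,h_\xi]<0.\qquad∎
$$

## Appendix A. Auxiliary results

Packing a formula into a few vector-valued variables joined by linear constraints is a known technique; see [7]. We need a version that loses only a constant factor in the exponent. It uses the fact that the Walsh–Hadamard transform turns translations into changes of sign.

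**Lemma A.1.** *Let $q$ be a power of two. From a formula as in Assumption 2.4 one can either detect that it is unsatisfiable or compute a list system that is solvable if and only if the formula is satisfiable. The system has $N=3q$ and $\log_2R=2\nu/q+O_q(\sqrt\nu)$. The running time is $O_q(R^C)$ with an absolute constant $C$.*

*Proof.* Label the clauses and the variables by elements of $G:=\mathbb F_2^{\log_2q}$. Let $n_{ij}$ be the number of occurrences whose clause has label $i$ and whose variable has label $j$.

For independent uniform labels, $n_{ij}$ has mean $\nu/q^2$. Its variance is at most $5\nu/q^2$, because each occurrence shares a clause or a variable with at most four others. The method of conditional expectations finds, in polynomial time, labels with $\sum_{i,j}(n_{ij}-\nu/q^2)^2\le5\nu$. Then

$$
n_{ij}\le w:=\big\lceil\nu/q^2+\sqrt{5\nu}\,\big\rceil.
$$

An assignment of truth values to the occurrences is encoded by an integer matrix $X$ with $0\le X_{ij}<2^{n_{ij}}$. Satisfaction of the clauses is a separate condition on each row. Consistency among the occurrences of each variable is a separate condition on each column. So the formula is satisfiable if and only if there are a matrix $X$ with admissible rows and a matrix $X'$ with admissible columns such that $X=X'$.

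Rearrange the rows of $X$ and the columns of $X'$ as vectors in $\mathbb Z^G$:

$$
x_i(g):=X_{i,i+g},\qquad x_j'(g):=X'_{j+g,j}.
$$

Then $X=X'$ means that $x_i(g)=x'_{i+g}(g)$ for all $i,g$. Put $\hat x_k:=\sum_i(-1)^{k\cdot i}x_i$, and define $\hat x_k'$ likewise. This transform is invertible, so the condition is equivalent to

$$
\hat x_k=\mathsf D_k\hat x_k'\quad\forall k\in G,\qquad\text{where }(\mathsf D_kv)(g):=(-1)^{k\cdot g}v(g). \tag{A.1}
$$

All these vectors have entries of absolute value at most $q2^w$. Let $b_0:=2q2^w+1$. For such a vector $v$, let $\langle v\rangle$ be the integer whose signed digits in base $b_0$ are the entries of $v$, in a fixed order. The map $(v,v')\mapsto\langle v\rangle+b_0^q\langle v'\rangle$ is linear. On these vectors it is injective, with values bounded by $R:=b_0^{2q}$.

The list system has $3q$ unknowns:

- $t_i$ ranges over the codes $\langle x_i\rangle$ of the admissible $i$th rows;
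- $t_j'$ ranges over the codes $\langle x_j'\rangle$ of the admissible $j$th columns;
- $t_k''$ ranges over the numbers $\langle\mathsf D_kv\rangle+b_0^q\langle v\rangle$ with $\|v\|_\infty\le q2^w$.

Its equations are

$$
t_k''=\sum_i(-1)^{k\cdot i}t_i+b_0^q\sum_j(-1)^{k\cdot j}t_j',\qquad k\in G.
$$

By injectivity they express exactly (A.1). Each list can be enumerated in time polynomial in $R$. If a list is empty, the formula is unsatisfiable. ∎
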